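# The Complexity of Minimax Online Prediction of Varying Bernoulli Processes under General Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient minimax prediction against a time-varying comparator is known for the squared loss with a quadratic penalty, and the logistic loss has been handled by replacing it with a quadratic bound. We determine how the loss function affects the cost of minimax prediction of a binary sequence when the comparator pays an arbitrary finite-state penalty. The cost is governed by one number $\kappa$, the factor by which the curvature of the loss varies relative to that of the logistic loss. On instances of size $n$, the minimax regret can be attained up to an inverse polynomial error in randomized time $n^{O(\kappa\ln^2 n)}$, while time $n^{\Omega(\kappa)}$ is necessary under the gap exponential time hypothesis. For the logistic loss itself, polynomial time suffices. For the squared loss, and for every other non-logistic member of the Beta family, approximating the minimax regret of $T$ rounds within $T^{1-\gamma}$ is PSPACE-complete, although offline prediction is a shortest path problem.

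**Keywords:** online prediction, varying Bernoulli process, minimax strategy, proper loss, computational complexity

## 1. Introduction

An online predictor is usually judged by its regret, the excess of its cumulative loss over that of the best offline comparator (Cesa-Bianchi and Lugosi, 2006). For nonstationary data, the comparator is allowed to change over time at a price. Mixture methods give regret bounds in this setting (Herbster and Warmuth, 1998), but the minimax strategy is defined by a recursion over all $2^T$ data sequences, and it has been computed efficiently in few cases. Under the absolute loss the recursion is an average, which can be sampled (Cesa-Bianchi and Shamir, 2011). Under the logistic loss it gives the normalized maximum likelihood (Shtarkov, 1987), for which fast algorithms exploit the structure of particular parametric models (Kontkanen and Myllymäki, 2007; Barron et al., 2014). Under the squared loss it can have a closed form (Koolen et al., 2014), even when the comparator varies under a quadratic smoothness penalty (Koolen et al., 2015). Konagayoshi and Watanabe (2019) took up the problem of going beyond the squared loss for varying Bernoulli processes. They solved the game in which the logistic loss is replaced by the quadratic bound of Jaakkola and Jordan (2000). On the negative side, computational lower bounds are known for oracle models (Hazan and Koren, 2016) and for tracking with adversarial exp-concave losses (Assos et al., 2026). These results leave open which fixed loss functions admit efficient minimax prediction.

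In this study, we answer this question up to logarithmic factors in the exponent, for regular proper losses and arbitrary finite-state penalties. Let $\kappa$ be the ratio of the largest to the smallest curvature of the loss, measured against the logistic loss, over the probabilities used by the comparators. We give a method that runs in time $n^{O(\kappa\ln^2 n)}$ (Theorem 1), and a polynomial-time method for the logistic loss (Theorem 2). Conversely, the exponent must grow linearly in $\kappa$ under the gap exponential time hypothesis (Theorem 4). If $\kappa$ grows polynomially as the probabilities approach 0 and 1, the problem is PSPACE-complete (Theorem 5). The last case includes the squared loss. Its tractability in earlier work therefore depends on the special comparators used there. For general penalties, the variational approximation turns a polynomial-time game into a PSPACE-complete one.

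Several ingredients come from earlier work. The curvature ratio determines mixability (Vovk, 1990; Haussler et al., 1998; van Erven et al., 2012), and Vovk (2015) studied the losses for which it is bounded on both sides. Our general method combines policy iteration (Howard, 1960), nested sampling in regularized planning (Grill et al., 2019), reuse of random bits (Ng and Jordan, 2000), and a recursion of logarithmic depth as in approximate counting (Gore et al., 1997). Theorem 2 is a reduction to the counting algorithm of Arenas et al. (2019). The lower bounds rest on Theorem 3, which shows that a game with one fixed loss can evaluate nested soft maxima of different temperatures. Its building block, two nearby experts on a long interval, goes back to the regret lower bounds of Haussler et al. (1998). Appendix A contains the proofs of the lower bounds.

## 2. Settings

### 2.1. Definition

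The bits $x_1,\dots,x_T$ are revealed in order. Before seeing $x_t$, the predictor chooses $a_t$ from an open interval $J$. The loss is

$$l(x,a)=-xa+\psi(a),\tag{1}$$

where $\psi$ is twice continuously differentiable, $\psi''>0$, and $\psi'$ maps $J$ onto $(0,1)$. This is the canonical form of a smooth strictly proper loss. It is 1-Lipschitz in $a$.

Let $a(\theta)$ be the inverse of $\psi'$. If $x$ is Bernoulli with parameter $\theta$, the prediction $a(\theta)$ minimizes the expected loss. The minimum is $H(\theta)=\psi(a(\theta))-\theta a(\theta)$, and $H'(\theta)=-a(\theta)$. We define the *temperature*

$$\beta(\theta)=\theta(1-\theta)\,a'(\theta)=\frac{\theta(1-\theta)}{\psi''(a(\theta))}.\tag{2}$$

For a closed interval $\Theta\subset(0,1)$, put

$$\beta_-(\Theta)=\min_\Theta\beta,\qquad \beta_+(\Theta)=\max_\Theta\beta,\qquad \kappa(\Theta)=\frac{\beta_+(\Theta)}{\beta_-(\Theta)}.$$

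The logistic loss has $\psi(a)=\ln(1+e^a)$, so $\beta\equiv1$. The squared loss $(x-\theta)^2$ has $\beta(\theta)=2\theta(1-\theta)$.

We fix a loss and assume throughout that it is *regular* in the following sense.

- **(R1)** $\ln\beta(\theta)$ is a Lipschitz function of $\operatorname{logit}\theta=\ln\frac{\theta}{1-\theta}$.
- **(R2)** For rational $\theta$, the numbers $a(\theta)$, $H(\theta)$ and $\beta(\theta)$ can be computed within $2^{-k}$ in time polynomial in $k$, the bit length of $\theta$, and $1/(\theta(1-\theta))$.

Implied constants may depend on the loss unless stated otherwise. By (R1),

$$\beta,\ 1/\beta,\ a',\ 1/a',\ |a|,\ |H|\ \le\ n^{O(1)}\quad\text{on }[1/n,1-1/n].\tag{3}$$

Inverse polynomial precision therefore suffices for the arithmetic below, and we absorb rounding errors in the stated accuracies.

### 2.2. Regret

An *instance* consists of a horizon $T$, states $1,\dots,m$ with rational probabilities $\theta_1,\dots,\theta_m\in(0,1)$, and penalties $c_t(p,q)$, each a nonnegative rational or $\infty$. A comparator is a path $q_1,\dots,q_T$, with $q_0=1$. We assume that some path has finite penalty. The regret on $\boldsymbol x=(x_1,\dots,x_T)$ is

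$$R(\boldsymbol x)=\sum_{t=1}^T l(x_t,a_t)+f(\boldsymbol x),\qquad 
f(\boldsymbol x)=-\min_{q_1,\dots,q_T}\sum_{t=1}^T\big\{l(x_t,a(\theta_{q_t}))+c_t(q_{t-1},q_t)\big\}.\tag{4}$$

Dynamic programming computes $f(\boldsymbol x)$ in polynomial time. The minimax regret is

$$R^*=\min_{a_1}\max_{x_1}\cdots\min_{a_T}\max_{x_T}R(\boldsymbol x).$$

If all penalties are $0$ or $\infty$, we call the instance *unweighted*. Then Eq. (4) is the ordinary regret against a set of sequences.

Given an accuracy $\varepsilon\in(0,1]$, the *size* $n\ge3$ is a common upper bound on $T$, $m$, $1/\varepsilon$, the finite penalties, all $1/\theta_q$ and $1/(1-\theta_q)$, and the bit length of each input number. A randomized method *solves* the instance if it outputs a number $\hat R$ and predicts so that, with probability at least $0.99$ over its random bits,

$$|\hat R-R^*|\le\varepsilon\qquad\text{and}\qquad R(\boldsymbol x)\le R^*+\varepsilon\ \text{ for all }\boldsymbol x\text{ simultaneously}.$$

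Thus $\varepsilon$ bounds the excess over all $T$ rounds together. Running times cover all rounds and include the evaluation of the losses incurred.

## 3. Method

Let $\Theta$ be a closed interval containing all $\theta_q$, and put $I=a(\Theta)$. The algorithms use the smallest such interval. We write $[d]$ for the point of $I$ nearest to $d$.

### 3.1. Value of the Game at One Time Point

Define

$$M(u,v)=\max_{\theta\in\Theta}\{H(\theta)+(1-\theta)u+\theta v\}.\tag{5}$$

The maximizer is $\psi'([v-u])$. The function $M$ is nondecreasing in both arguments, and $M(u+c,v+c)=M(u,v)+c$. If $v-u\in I$, then

$$\min_a\max\{l(0,a)+u,\ l(1,a)+v\}=M(u,v)=u+\psi(v-u).\tag{6}$$

Indeed, $a=v-u$ makes both terms equal to $u+\psi(v-u)$. For any $a$, the larger term is at least the average with weights $1-\theta$ and $\theta$, which is at least the expression in Eq. (5).

A *node* is a binary string of length at most $T$, and a *leaf* is one of length $T$. For a function $g$ on the leaves, define

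$$V_g=g\ \text{ on leaves},\qquad V_g(\boldsymbol x)=M(V_g(\boldsymbol x0),V_g(\boldsymbol x1)),\qquad V[g]=V_g(\emptyset).\tag{7}$$

We use the same notation for other horizons. The map $g\mapsto V_g$ is monotone and commutes with adding constants. If $g$ is a sum of functions of consecutive disjoint blocks of bits, $V[g]$ is the sum of their values.

We say that $g$ *has slopes in* a closed interval $I'\subseteq I$ if changing any one bit from 0 to 1 changes $g$ by an element of $I'$. In that case $V_g(\boldsymbol x1)-V_g(\boldsymbol x0)\in I'$, by the two properties just noted. Having slopes in $I'$ is preserved by every monotone operation that commutes with adding constants, such as the maximum. In particular, $f$ has slopes in $I$.

**Lemma 1** *We have $R^*=V[f]$, and the predictions $a^*(\boldsymbol x)=V_f(\boldsymbol x1)-V_f(\boldsymbol x0)$ have regret exactly $R^*$ on every sequence. If $|\tilde V-V_f|\le\varepsilon/(2T)$ at all nodes, the predictions $[\tilde V(\boldsymbol x1)-\tilde V(\boldsymbol x0)]$ have regret at most $R^*+\varepsilon$.*

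**Proof** The first assertion is backward induction with Eq. (6). The approximate predictions are within $\varepsilon/T$ of $a^*$, and the loss is 1-Lipschitz. ■

The soft maximum of temperature $b$ is $S_b(y_1,\dots,y_k)=b\ln\sum_je^{y_j/b}$. It lies between $\max_j y_j$ and $\max_jy_j+b\ln k$, and its derivative in $b$ lies in $[0,\ln k]$. The first inequality below is a form of Vovk's aggregation bound.

**Lemma 2** *Let $g_1,\dots,g_k$ have slopes in $a(\Theta')$, where $\Theta'\subseteq\Theta$, and let $b_\pm=\beta_\pm(\Theta')$. At every node,*

$$V_{S_{b_+}(g_1,\dots,g_k)}\le S_{b_+}(V_{g_1},\dots,V_{g_k}),\qquad V_{S_{b_-}(g_1,\dots,g_k)}\ge S_{b_-}(V_{g_1},\dots,V_{g_k}).$$

*Consequently, for every $b\ge b_+$,*

$$V_{\max_jg_j}\le S_b(V_{g_1},\dots,V_{g_k})\le\max_jV_{g_j}+b\ln k.\tag{8}$$

**Proof** Put $G(z)=\exp(\psi(b\ln z)/b)$. With $d=b\ln z$, differentiation gives

$$G''(z)=z^{-2}\,G(z)\,\psi''(d)\,\{b-\beta(\psi'(d))\}.$$

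For $s=e^{u/b}$ and $r=e^{v/b}$, Eq. (6) reads $e^{M(u,v)/b}=sG(r/s)$. On the convex cone where $b\ln(r/s)\in a(\Theta')$, this function is homogeneous of degree one. It is convex for $b=b_+$ and concave for $b=b_-$, hence subadditive and superadditive, respectively. This proves both inequalities for one round. Backward induction and the monotonicity of $M$ extend them to all nodes. ■

**Lemma 3** *Let $b=\beta_-(\Theta)$, and let $\theta$ attain $M(u,v)$. For all real $y_0,y_1$,*

$$M(u+y_0,v+y_1)\le M(u,v)+b\ln\{(1-\theta)e^{y_0/b}+\theta e^{y_1/b}\}.$$

**Proof** Subtracting a constant, assume $y_0=0$. The two sides agree at $y_1=0$. The derivative of the left side in $y_1$ is $\psi'([v-u+y_1])$. By Eq. (2), its logit is nondecreasing and $(1/b)$-Lipschitz in $y_1$. The derivative of the right side has logit $\operatorname{logit}\theta+y_1/b$. The left derivative is therefore at most the right one for $y_1>0$, and at least the right one for $y_1<0$. ■

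### 3.2. Improvement of a Lower Estimate

A *policy* $\pi$ assigns to each internal node a probability $\pi(\boldsymbol x)\in\Theta$ for the next bit to be 1. Its value $U_g^\pi$ equals $g$ on leaves and satisfies

$$U^\pi_g(\boldsymbol x)=H(\pi(\boldsymbol x))+(1-\pi(\boldsymbol x))U^\pi_g(\boldsymbol x0)+\pi(\boldsymbol x)U^\pi_g(\boldsymbol x1).\tag{9}$$

Thus $U_g^\pi(\boldsymbol x)$ is the expectation of $g$ plus the accumulated terms $H$ along a random continuation of $\boldsymbol x$. It can be estimated by sampling.

Call $U$ a *subsolution* for $g$ if $U=g$ on leaves and $U(\boldsymbol x)\le M(U(\boldsymbol x0),U(\boldsymbol x1))$ elsewhere. Every subsolution is at most $V_g$, and every $U_g^\pi$ is a subsolution. If $U_j$ is a subsolution for $g_j$, then $\max_jU_j$ is one for $\max_jg_j$. The *greedy policy* for $U$ chooses the maximizer in $M(U(\boldsymbol x0),U(\boldsymbol x1))$.

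The next lemma gives a gain that does not depend on the horizon.

**Lemma 4** *Let $b=\beta_-(\Theta)$. Let $U$ be a subsolution for $g$ with $V_g-U\le B$ at every node, and let $\pi$ be its greedy policy. Then, at every node,*

$$V_g-U_g^\pi\le B-b(1-e^{-B/b})\le B-\tfrac12\min\{B,b\}.$$

**Proof** Put $D=V_g-U\in[0,B]$ and $\chi(y)=be^{-B/b}(e^{y/b}-1)$. Then $\chi(0)=0$, and $0\le\chi'\le1$ on $[0,B]$. We prove by backward induction that

$$U_g^\pi\ge U+\chi(D).\tag{10}$$

Equality holds on leaves. At an internal node $\boldsymbol x$, write $\theta=\pi(\boldsymbol x)$ and

$$s=M(U(\boldsymbol x0),U(\boldsymbol x1))-U(\boldsymbol x)\ge0,\qquad 
\bar D=b\ln\{(1-\theta)e^{D(\boldsymbol x0)/b}+\theta e^{D(\boldsymbol x1)/b}\}\in[0,B].$$

Since $\chi(y)$ is affine in $e^{y/b}$, Eq. (9) and the induction hypothesis give

$$U_g^\pi(\boldsymbol x)\ge U(\boldsymbol x)+s+\chi(\bar D).$$

Lemma 3 gives $D(\boldsymbol x)\le s+\bar D$. Hence $\chi(D(\boldsymbol x))\le s+\chi(\bar D)$, which proves Eq. (10).

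Finally, $y-\chi(y)$ is nondecreasing on $[0,B]$, so $V_g-U_g^\pi\le B-\chi(B)$. The last inequality of the lemma follows from $1-e^{-z}\ge\frac12\min\{z,1\}$. ■

### 3.3. Derivation of the Prediction Method for General Losses

Lemma 4 is useful once we have a subsolution whose error is a small multiple of $b$. We obtain one by fixing the state of the comparator at the middle of the time interval.

**Theorem 1** *For every regular loss, an instance of size $n$ can be solved in time $n^{O(\kappa\ln^2n)}$, where $\kappa=\kappa(\Theta)$.*

**Proof** Put $b=\beta_-(\Theta)$ and $\delta=\min\{b,\varepsilon/(4T)\}$. The algorithm needs $b$ and $\kappa$ only up to constant factors, which a grid search provides. Call a policy *good* for $g$ if $V_g-U_g^\pi\le\delta$ at every node.

*(i) Subproblems.* Halve $\{1,\dots,T\}$ recursively. For each resulting interval $\mathcal T$, let $f_{\mathcal T}^{p,q}$ be defined as in Eq. (4), using only the rounds in $\mathcal T$ and the paths that start from state $p$ and end in state $q$. We also allow $q=*$, meaning that the last state is free. Subproblems without a finite-penalty path are omitted. There are $n^{O(1)}$ subproblems, all with slopes in $I$, and $f$ is one of them.

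We construct a good policy for each subproblem, from short intervals to long ones. For a single round, it suffices to approximate the maximizer in Eq. (5).

*(ii) An initial subsolution.* Let $\mathcal T$ have halves $\mathcal T_1,\mathcal T_2$, and let $g=f_{\mathcal T}^{p,q}$. Then

$$g=\max_r g_r,\qquad g_r=f_{\mathcal T_1}^{p,r}+f_{\mathcal T_2}^{r,q}.$$

Let $\pi^{(r)}$ run the good policies for these two summands in succession. Its value is within $2\delta$ of $V_{g_r}$ at every node. The function

$$U_0=\max_rU_{g_r}^{\pi^{(r)}}$$

is a subsolution for $g$. By Eq. (8),

$$V_g-U_0\le\beta_+(\Theta)\ln m+2\delta\le b(\kappa\ln m+2)=:B_0.$$

*(iii) Iteration.* Suppose that two policies differ by at most $\tau$ at every node. Their continuations can be coupled to agree with probability at least $1-T\tau$. By Eq. (3), $g$ and $H$ are bounded by $n^{O(1)}$, and $H$ is $n^{O(1)}$-Lipschitz. The two values therefore differ by at most $n^{O(1)}\tau$. Fix an inverse polynomial $\tau$ for which this is at most $\delta/4$.

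Let $\pi_{j+1}$ be any policy within $\tau$ of the greedy policy for $U_j$, and put $U_{j+1}=U_g^{\pi_{j+1}}$. Each $U_j$ is an exact subsolution. Lemma 4 gives $V_g-U_j\le B_j$, where

$$B_{j+1}=\max\{\delta,\ B_j-\tfrac14\min\{B_j,b\}\}.$$

After $O(\kappa\ln m+1)$ steps we have $B_j\le b$. After $O(1+\ln(b/\delta))$ further steps we have $B_j=\delta$. Thus $O(\kappa\ln n)$ steps produce a good policy for $g$.

*(iv) Implementation.* Each policy is stored as a program that is evaluated at a node on request. The greedy probability $\psi'([U_j(\boldsymbol x1)-U_j(\boldsymbol x0)])$ is an $n^{O(1)}$-Lipschitz function of the two values. To compute $\pi_{j+1}(\boldsymbol x)$, it therefore suffices to estimate these values to a fixed inverse polynomial accuracy. For $j\ge1$ we average sampled continuations of $\pi_j$. For $j=0$ we do so for each $\pi^{(r)}$ and take the maximum.

Each estimator receives its own string of random bits, drawn once and reused in all its calls. Conditionally on the strings of the earlier estimators, the policy being evaluated is a fixed function on the nodes. Since $\kappa\le n^{O(1)}$, there are $n^{O(1)}$ estimators, each with fewer than $2^{T+1}$ possible arguments. By Hoeffding's inequality and a union bound, $n^{O(1)}$ continuations per call make all estimators accurate at all nodes with probability at least $0.99$. The same accuracy serves at every depth of the recursion, because step (iii) refers only to the exact values of the policies actually constructed.

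A call to a policy takes polynomial time, apart from $n^{O(1)}$ calls to the policies immediately preceding it. There are $O(\ln n)$ levels of intervals and $O(\kappa\ln n)$ steps per level. Hence a call costs $n^{O(\kappa\ln^2n)}$ in total.

One last estimator approximates the value of the good policy for $f$ within $\delta$. Its output is within $2\delta\le\varepsilon/(2T)$ of $V_f$, and Lemma 1 completes the proof. ■

### 3.4. Polynomial Time in the Special Case of the Logistic Loss

We use the following theorem of Arenas et al. (2019). Given a nondeterministic finite automaton, a length $k$ and $\zeta\in(0,1)$, a randomized algorithm estimates the number of accepted words of length $k$ within relative error $\zeta$, with probability at least $3/4$. Its running time is polynomial in $k$, $1/\zeta$ and the size of the automaton.

**Theorem 2** *For the logistic loss, every instance can be solved in time $n^{O(1)}$. This remains true if the states are specified by rational logits $a(\theta_q)\in[-n,n]$ in place of probabilities in $[1/n,1-1/n]$.*

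**Proof** Here Eq. (6) is $M(u,v)=\ln(e^u+e^v)$. We obtain Shtarkov's formula

$$V_f(\boldsymbol x)=\ln\sum_{\boldsymbol y}e^{f(\boldsymbol x\boldsymbol y)},$$

where $\boldsymbol y$ runs over the continuations of $\boldsymbol x$.

Put $h=\varepsilon/(4T^2)$. Each finite one-round cost in Eq. (4) lies in $[0,2n+1]$. Replace it by a nonnegative integer multiple of $h$, with error at most $h$. This changes $f$ by at most $\varepsilon/(4T)$. The new function has the form $-h\,k(\cdot)$, with integer values $0\le k(\cdot)\le K=n^{O(1)}$.

For $0\le j\le K$, let $\mathcal L_{\boldsymbol x,j}=\{\boldsymbol y:k(\boldsymbol x\boldsymbol y)\le j\}$. This set is accepted by a nondeterministic automaton of polynomial size. The automaton guesses a comparator path and stores the round, the current state and the accumulated integer cost. Its initial states are those reachable on $\boldsymbol x$, and it accepts if the final cost is at most $j$.

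With $w_j=e^{-hj}-e^{-h(j+1)}$ for $j<K$ and $w_K=e^{-hK}$, we have

$$\sum_{\boldsymbol y}e^{-hk(\boldsymbol x\boldsymbol y)}=\sum_{j=0}^Kw_j\,|\mathcal L_{\boldsymbol x,j}|.$$

All weights are positive. Estimating each cardinality within relative error $\varepsilon/(8T)$ therefore gives $V_f(\boldsymbol x)$ within $\varepsilon/(2T)$. The median of $O(T+\ln K)$ runs makes the failure probability small enough for a union bound over all $\boldsymbol x$ and $j$. The same random bits can be used at every node. Lemma 1 now applies. ■

### 3.5. Evaluation of Lower Bounds on Computation Time

By Lemma 2, comparators close to $\theta$ are combined by a soft maximum of temperature close to $\beta(\theta)$. If $\beta$ is not constant, an instance can use different temperatures at different times.

Fix $b_1,\dots,b_N>0$. Extend a function $\Phi$ on $\{0,1\}^N$ to shorter strings by

$$\Phi(\boldsymbol z)=S_{b_i}(\Phi(\boldsymbol z0),\Phi(\boldsymbol z1)),\qquad |\boldsymbol z|=i-1.\tag{11}$$

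For $Z\subseteq\{0,1\}^N$, let $\Phi_Z$ be the extension of the function that is $0$ on $Z$ and $-\infty$ elsewhere. A *subcube* is a set obtained by fixing some coordinates.

**Theorem 3** *Let $\Theta\subseteq[1/\rho,1-1/\rho]$ be a closed interval of length at least $1/\rho$, and let $\vartheta_1,\dots,\vartheta_N\in\Theta$. Assume that these points and the endpoints are rationals of $\rho^{O(1)}$ bits, and put $b_i=\beta(\vartheta_i)$. Given $\tau\in(0,1)$ and a nonempty union $Z$ of $k$ subcubes, one can construct an unweighted instance with probabilities in $\Theta$ such that*

$$|R^*-\Phi_Z(\emptyset)|\le\tau.$$

*It has $m\le 2kN+1$ and $T\le(N\rho/\tau)^{O(1)}$. The construction takes time $k^3(N\rho/\tau)^{O(1)}$.*

The randomized gap exponential time hypothesis (Gap-ETH) asserts the following for some $\delta_0,\gamma_0>0$ (see Chalermsook et al., 2017, Conjecture 2.5). For 3-CNF formulas with $N$ variables and $O(N)$ clauses, no algorithm of time $O(2^{\delta_0N})$ distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment violates more than a fraction $\gamma_0$ of the clauses.

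**Theorem 4** *Assume Gap-ETH. There are constants $c,\kappa_0>0$, independent of the loss, with the following property. Fix a regular loss and a closed interval $\Theta\subset(0,1)$ with rational endpoints and $\kappa=\kappa(\Theta)\ge\kappa_0$. On unweighted instances with probabilities in $\Theta$, neither of the following is possible in time $O(n^{c\kappa})$:*

1. *estimating $R^*$ within $1$, with probability $0.9$;*
2. *given $\varepsilon$, predicting with $\max_{\boldsymbol x}R(\boldsymbol x)\le R^*+\varepsilon$, with probability $0.99$.*

**Theorem 5** *Suppose that a regular loss satisfies $\kappa([1/\rho,1-1/\rho])\ge\rho^\alpha$ for some $\alpha>0$ and all large $\rho$. Fix $\gamma\in(0,1)$. The following hold even for unweighted instances.*

1. *Computing $R^*$ within $T^{1-\gamma}$ is PSPACE-hard, and is possible in polynomial space.*
2. *Unless $\mathrm{PSPACE}=\mathrm{AM}$, no polynomial-time predictor achieves $\max_{\boldsymbol x}R(\boldsymbol x)\le R^*+T^{1-\gamma}$ with probability $0.99$.*
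3. *Approximating $R^*$ within any constant factor is NP-hard.*

## 4. Examples

### 4.1. Comparators under the Logistic Loss

Let the comparator be a real sequence $\hat a_t\in[-A,A]$. Suppose that its penalty is a sum over $t$ of nonnegative, efficiently computable Lipschitz functions of a fixed number of consecutive entries. Rounding the entries to a fine grid changes $f$ uniformly by at most $\varepsilon$, and the last few entries can serve as the state. Theorem 2 then gives a running time polynomial in $T$, $A$, $1/\varepsilon$, and the maxima and Lipschitz constants of the penalty terms. This covers total variation, higher-order differences and nonconvex penalties. Monotonicity constraints and a bound on the number of switches are also preserved by rounding and can be enforced by the states.

For the penalty $\lambda\sum_{t=1}^{T+1}(\hat a_t-\hat a_{t-1})^2$ with $\hat a_0=\hat a_{T+1}=0$, comparison with the zero sequence bounds the penalty of the optimum by $T\ln2$. By the Cauchy–Schwarz inequality, we may take $A=T/\sqrt\lambda$. The original game of Konagayoshi and Watanabe (2019), before the variational approximation, is therefore one special case.

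### 4.2. Comparison between Loss Functions

The Beta family (Buja et al., 2005) is defined by $a'(\theta)=\theta^{\mu-1}(1-\theta)^{\nu-1}$, so that $\beta(\theta)=\theta^\mu(1-\theta)^\nu$. For rational $\mu,\nu$ these losses are regular: (R1) is immediate, and Taylor expansion at $1/2$ gives (R2). The hypothesis of Theorem 5 holds unless $\mu=\nu=0$. Within this family, the logistic loss has a randomized polynomial-time solution and every other loss is PSPACE-complete.

The variational loss of Konagayoshi and Watanabe (2019), with a constant variational parameter, has $\psi(a)=a/2+\phi a^2+\text{const}$ for some $\phi>0$. It is a rescaled squared loss. Allowing all real predictions does not change $R^*$, because the proof of Eq. (6) applies to every real $a$.

| Loss | $\beta(\theta)$ | Complexity |
|---|---|---|
| Logistic | $1$ | $n^{O(1)}$ |
| Logistic plus squared | $1+2\theta(1-\theta)$ | $n^{O(\ln^2n)}$ |
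| Squared | $2\theta(1-\theta)$ | PSPACE-complete |
| Variational approximation | $\theta(1-\theta)/(2\phi)$ | PSPACE-complete |
| Boosting | $\{\theta(1-\theta)\}^{-1/2}$ | PSPACE-complete |

If the comparator probabilities stay in a fixed closed subinterval of $(0,1)$, Theorem 1 gives time $n^{O(\ln^2n)}$ for all these losses.

## 5. Conclusion

For finite-state comparators, the variation $\kappa$ of the temperature controls the cost of minimax prediction. The exponent is $O(\kappa\ln^2n)$ for every regular loss, and it is $\Omega(\kappa)$ under Gap-ETH. The logistic loss has constant temperature and admits a polynomial-time method, whereas the squared loss is PSPACE-complete.

We have not decided whether every loss with bounded $\kappa$ admits a polynomial-time method. The hard instances use nonconvex comparator sets, so convex penalties may be easier. The exponents in our algorithms are large, and reducing them is necessary for practical use.

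## References

M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. Efficient logspace classes for enumeration, counting, and uniform generation. In *PODS*, 2019. Extended version, arXiv:1906.09226.

A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

A. Barron, T. Roos, and K. Watanabe. Bayesian properties of normalized maximum likelihood and its fast computation. In *ISIT*, 2014.

P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 96, 1992.

A. Buja, W. Stuetzle, and Y. Shen. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, University of Pennsylvania, 2005.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. In *NIPS*, 2011.

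P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. arXiv:1708.04218, 2017.

A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2), 1997.

V. Gore, M. Jerrum, S. Kannan, Z. Sweedyk, and S. Mahaney. A quasi-polynomial-time algorithm for sampling words from a context-free language. *Information and Computation*, 134, 1997.

J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. In *NeurIPS*, 2019.

D. Haussler, J. Kivinen, and M. K. Warmuth. Sequential prediction of individual sequences under general loss functions. *IEEE Transactions on Information Theory*, 44(5), 1998.

E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

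M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

T. S. Jaakkola and M. I. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10(1), 2000.

K. Konagayoshi and K. Watanabe. Minimax online prediction of varying Bernoulli process under variational approximation. In *ACML*, 2019.

P. Kontkanen and P. Myllymäki. A linear-time algorithm for computing the multinomial stochastic complexity. *Information Processing Letters*, 103, 2007.

W. M. Koolen, A. Malek, and P. L. Bartlett. Efficient minimax strategies for square loss games. In *NIPS*, 2014.

W. M. Koolen, A. Malek, P. L. Bartlett, and Y. Abbasi-Yadkori. Minimax time series prediction. In *NIPS*, 2015.

A. Y. Ng and M. I. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In *UAI*, 2000.

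Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

T. van Erven, M. D. Reid, and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research*, 13, 2012.

V. Vovk. Aggregating strategies. In *COLT*, 1990.

V. Vovk. The fundamental nature of the log loss function. arXiv:1502.06254, 2015.

D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.

## Appendix A. Proofs of the Lower Bounds

### A.1. Proof of Theorem 3

Put

$$\sigma=\frac{\tau}{3N+2},\qquad \bar b=\max\{1,\beta_+(\Theta)\},\qquad \Delta=\bar b\ln\frac{2^N\bar b}{\sigma},\qquad \Gamma=\Delta+\bar b\ln\frac{\bar b}{\sigma}.$$

We will use the elementary implication

$$v\le u-(\Gamma-\Delta)\quad\Longrightarrow\quad S_b(u,v)\le u+\sigma\qquad(0<b\le\bar b).\tag{12}$$

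*(i) Construction.* Let $\vartheta_{i,0}=\vartheta_i$, and choose $\vartheta_{i,1}=\vartheta_i\pm h$ in $\Theta$, where $h\le1/(2\rho)$. Let $\Theta_i$ be the interval between them, and put $a_{i,z}=a(\vartheta_{i,z})$. By (R1), $\beta$ is $\rho^{O(1)}$-Lipschitz on $\Theta$. We can therefore take $1/h$ polynomial in $\rho/\sigma$ so that

$$\beta_+(\Theta_i)-\beta_-(\Theta_i)\le\sigma.\tag{13}$$

By Eq. (3),

$$D_i:=\frac{\psi(a_{i,0})+\psi(a_{i,1})}2-\psi\Big(\frac{a_{i,0}+a_{i,1}}2\Big)\ge h^2\rho^{-O(1)}.$$

Choose an integer $L\le(N\rho/\tau)^{O(1)}$ with $LD_i\ge2\Gamma+\bar b$ for all $i$.

The instance has $N$ blocks of $L$ rounds. The comparator indexed by $\boldsymbol z\in Z$ predicts $a_{i,z_i}$ throughout block $i$. Apart from the initial state, a state records a subcube, a block and a bit. Penalties in $\{0,\infty\}$ keep the subcube fixed, keep the bit fixed within a block, and require the bit to agree with the subcube. This gives the stated size and construction time.

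With $s_{i,z}=-\sum_{t\in\text{block }i}l(x_t,a_{i,z})$, we have

$$f=\max_{\boldsymbol z\in Z}\sum_is_{i,z_i}.$$

Applying Eq. (6) in each round of block $i$ gives

$$V[s_{i,z}]=0,\qquad V\big[\tfrac12(s_{i,0}+s_{i,1})\big]=-LD_i.\tag{14}$$

*(ii) Bounded tables.* For $\Phi:\{0,1\}^N\to[-\Delta,0]$, define $f_\Phi=\max_{\boldsymbol z}\{\Phi(\boldsymbol z)+\sum_is_{i,z_i}\}$. We claim that

$$|V[f_\Phi]-\Phi(\emptyset)|\le3N\sigma.\tag{15}$$

We use induction on the number of blocks, keeping $\sigma$, $\Delta$ and $L$ fixed. The claim is trivial with no blocks.

Write $y_z=s_{1,z}$ and $f_\Phi=\max\{y_0+f_0,\ y_1+f_1\}$, where $f_z$ is built from $\Phi(z,\cdot)$ on the remaining blocks. Put $A_z=V[f_z]$. Since $|f_0-f_1|\le\Delta$, we also have $|A_0-A_1|\le\Delta$.

Let $W$ be the restriction of $V_{f_\Phi}$ to the nodes at the end of the first block, so that $V[f_\Phi]=V[W]$. We compare it with

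$$\Sigma=S_{b_1}(y_0+A_0,\ y_1+A_1),\qquad Y=\tfrac12(y_0+y_1)+A_0+\Gamma+\Delta+\bar b.$$

Each of $W,\Sigma,Y$ is a monotone function of $(y_0,y_1)$ that commutes with adding constants. All three therefore have slopes in $a(\Theta_1)$.

If $y_z-y_{1-z}\ge\Gamma$, then $y_z+f_z$ is the larger term on every continuation. Hence $W=y_z+A_z$, and Eq. (12) gives $W\le\Sigma\le W+\sigma$. If instead $|y_0-y_1|<\Gamma$, both $W$ and $\Sigma$ are at most $\max\{y_0,y_1\}+A_0+\Delta+\bar b\le Y$. In all cases,

$$W\le\max\{\Sigma,Y\},\qquad \Sigma\le\max\{W,Y\}+\sigma.\tag{16}$$

Both $W$ and $\Sigma$ are at least $y_0+A_0$, so $V[W]$ and $V[\Sigma]$ are at least $A_0$. By Eq. (14) and the choice of $L$, we have $V[Y]\le A_0-(\Gamma-\Delta)$. Applying Eqs. (8) and (12) to Eq. (16) yields

$$|V[W]-V[\Sigma]|\le2\sigma.$$

Next, apply Lemma 2 on $\Theta_1$. Since $S_b$ is nondecreasing in $b$,

$$S_{\beta_-(\Theta_1)}(A_0,A_1)\le V[\Sigma]\le S_{\beta_+(\Theta_1)}(A_0,A_1).$$

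By Eq. (13), both ends are within $\sigma$ of $S_{b_1}(A_0,A_1)$. Thus $|V[f_\Phi]-S_{b_1}(A_0,A_1)|\le3\sigma$. The induction hypothesis for $A_0$ and $A_1$ now gives Eq. (15).

*(iii) Excluded paths.* Take $\Phi=0$ on $Z$ and $\Phi=-\Delta$ elsewhere. Then $f_\Phi$ is the maximum of $f$ and at most $2^N$ functions of value $-\Delta$. Since $Z$ is nonempty, $V[f]\ge0$. Eq. (8) gives

$$0\le V[f_\Phi]-V[f]\le\bar b\,2^Ne^{-\Delta/\bar b}=\sigma.$$

By Eq. (11), $e^{\Phi(\emptyset)/\bar b}$ is an iterated norm of the table $e^{\Phi/\bar b}$, with exponents $\bar b/b_i\ge1$. This norm is at most the $\ell_1$ norm, and it is at least 1 on the indicator of $Z$. The triangle inequality gives

$$0\le\Phi(\emptyset)-\Phi_Z(\emptyset)\le\bar b\,2^Ne^{-\Delta/\bar b}=\sigma.$$

Together with Eq. (15), these bounds prove $|R^*-\Phi_Z(\emptyset)|\le\tau$. ■

### A.2. Two Temperatures

Suppose that $\kappa=\kappa(\Theta)\ge2$. A grid search finds two probabilities in $\Theta$ whose temperatures satisfy $b_{\rm h}/b_{\rm c}\ge\kappa/2$ and $b_{\rm h}\ge\beta_+(\Theta)/2$. Label each bit *hot* or *cold*, and assign it the corresponding probability in Theorem 3.

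Let $\#(Z)$ be obtained from the indicator of $Z$ by eliminating the bits from last to first, summing over hot bits and maximizing over cold bits. If every cold soft maximum in Eq. (11) is replaced by a maximum, $\Phi_Z(\emptyset)$ becomes $b_{\rm h}\ln\#(Z)$. Each replacement changes it by at most $b_{\rm c}\ln2$.

Let $N_{\rm c}\ge1$ bound the number of cold bits. With $\tau=\min\{1/2,\ b_{\rm h}/(2\kappa)\}$, Theorem 3 gives an instance satisfying

$$\left|\frac{R^*}{b_{\rm h}}-\ln\#(Z)\right|\le\frac{2N_{\rm c}}{\kappa}.\tag{17}$$

### A.3. Proof of Theorem 4

*Part 1.* We use random conjunctions, as in the gap amplification of Berman and Schnitger (1992). Given a formula with $N$ variables, put $r=\lceil8N/\kappa\rceil$ and $d=\lceil r/\gamma_0\rceil$. Draw $2^r$ independent tests, each a conjunction of $d$ independent uniformly chosen clauses.

Use $N$ cold bits for an assignment, followed by $r$ hot bits naming a test. Let $Z$ consist of the pairs in which the assignment passes the named test. It is a union of at most $2^r3^d$ subcubes, and $\#(Z)$ is the largest number of tests passed by one assignment. If $Z$ is empty, reject the formula.

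If the formula is satisfiable, then $\ln\#(Z)=r\ln2\ge5N/\kappa$. In the other case, a fixed assignment passes each test with probability at most $(1-\gamma_0)^d\le2^{-r}$. It passes at least $N$ tests with probability at most $1/N!$. Hence $\#(Z)<N$, except with probability $2^N/N!$.

By Eq. (17), the two cases give ranges for $R^*$ separated by at least $b_{\rm h}(N/\kappa-\ln N)$, which tends to infinity. An estimate within 1 distinguishes them for large $N$.

The loss and $\Theta$ affect only factors polynomial in $N$. For large $N$, the size and the construction time are therefore at most $2^{CN/\kappa}$, where $C$ depends only on $\gamma_0$. An algorithm of time $O(n^{c\kappa})$ would decide the gap problem in time $O(2^{CN/\kappa}+2^{cCN})$. Taking $c=\delta_0/(2C)$ and $\kappa_0=\max\{2,2C/\delta_0\}$ contradicts Gap-ETH.

*Part 2.* We show that a predictor yields an estimate of $R^*$. Fix random bits for which its regret is at most $R^*+\varepsilon$ on all sequences. Let $P^*$ generate $x_t=1$ with probability $\psi'(a_t^*)$, where $a^*$ is as in Lemma 1. Under $P^*$, the conditional expectation of $l(x_t,a_t)-l(x_t,a_t^*)$ is

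$$\psi(a_t)-\psi(a_t^*)-\psi'(a_t^*)(a_t-a_t^*)\ \ge\ \tfrac12\big(\min_I\psi''\big)([a_t]-a_t^*)^2.$$

These loss differences sum to $R(\boldsymbol x)-R^*\le\varepsilon$. Since $\Theta$ is fixed, the Cauchy–Schwarz inequality gives

$$\mathbb E_{P^*}\sum_t\big|[a_t]-a_t^*\big|=O(\sqrt{T\varepsilon}).$$

Now generate a sequence with the probabilities $\psi'([a_t])$, and output the regret of the predictions $[a_t]$ on it. A sequential coupling shows that the law of this sequence is within $O(\sqrt{T\varepsilon})$ of $P^*$ in total variation. The output differs from $R^*$ by at most $\sum_t|[a_t]-a_t^*|$. If $\varepsilon$ is a small enough constant times $1/T$, Markov's inequality shows that the output is within 1 of $R^*$ with overall probability at least $0.9$. The size bound $2^{CN/\kappa}$ is unaffected, so the contradiction in Part 1 applies. ■

### A.4. Proof of Theorem 5

We use $\Theta=[1/\rho,1-1/\rho]$. A polynomially large $\rho$ makes $\kappa$ exceed any prescribed polynomial, and $b_{\rm h}\ge\beta(1/2)/2$.

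*Part 1.* Condon et al. (1997) proved that every language in PSPACE has a debate system with one uniformly random player, whose verifier uses logarithmically many coins and reads a constant number of bits. In the form needed here, this says that one can compute from an input, in polynomial time,

- a sequence of $N$ bit positions, each marked *chosen* or *random*;
- a list of $2^r$ tests, each reading a constant number of these bits.

The bits are set in order. Random bits are independent and uniform, and chosen bits may depend on earlier bits. Let $\omega$ be the largest achievable expected fraction of passed tests. There are constants $0<\omega_0<\omega_1\le1$ such that $\omega\ge\omega_1$ for inputs in the language, and $\omega\le\omega_0$ otherwise.

Make the chosen bits cold and the random bits hot, and append $r$ hot bits naming a test. Let $Z$ be the set on which the named test passes. It is a union of polynomially many subcubes, and we reject the input if it is empty. With $N_{\rm h}$ hot bits in total,

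$$\#(Z)=2^{N_{\rm h}}\omega.$$

Choose $\rho$ so that $2N/\kappa\le\frac14\ln(\omega_1/\omega_0)$. By Eq. (17), the two cases give computable ranges for $R^*$ separated by at least the constant $\frac14\beta(1/2)\ln(\omega_1/\omega_0)$.

Let $T_0$ be the horizon of this instance. Concatenate $K$ copies, letting the comparator restart in each. Both the horizon and $R^*$ are multiplied by $K$. For a suitable $K$ polynomial in $T_0$, we obtain a computable threshold $R_0$ such that

$$R^*\ge R_0+3T^{1-\gamma}\ \text{ for inputs in the language},\qquad R^*\le R_0\ \text{ otherwise}.\tag{18}$$

This proves hardness. Conversely, depth-first evaluation of Eq. (7) uses polynomial space. Rounding errors only add along the $T$ levels, because $M$ is 1-Lipschitz in the maximum norm.

*Part 2.* Suppose that such a predictor exists, and consider the instance in Eq. (18). A verifier publishes random bits for the predictor, and a prover returns a sequence $\boldsymbol x$. The verifier computes its regret within $1/2$ and accepts if the result is at least $R_0+2T^{1-\gamma}$.

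For an input in the language, an accepted sequence exists for every choice of the random bits, by the definition of $R^*$. For any other input, no accepted sequence exists with probability at least $0.99$. Hence $\mathrm{PSPACE}\subseteq\mathrm{AM}$, and the two classes coincide.

*Part 3.* Let $G$ be a graph on $v$ vertices with at least one edge. Use one cold bit per edge to orient it, followed by $\lceil\log_2v\rceil$ hot bits. Let $Z$ be the set on which the hot bits name a vertex and all edges at that vertex point toward it. This is a union of $v$ subcubes.

The sinks of an orientation form an independent set, and every independent set consists of sinks in some orientation. Thus $\#(Z)$ is the independence number $\alpha(G)$. Choosing $\rho$ large enough in Eq. (17) gives $|R^*/b_{\rm h}-\ln\alpha(G)|\le1$.

A constant-factor approximation can be rescaled to satisfy $R^*/C\le\hat R\le R^*$ for a constant $C\ge1$. Then

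$$(\alpha(G)/e)^{1/C}\le e^{\hat R/b_{\rm h}}\le e\,\alpha(G).$$

This determines $\alpha(G)$ within a factor $e^2v^{1-1/C}$. Approximating the independence number within $v^{1-\zeta}$ is NP-hard for every $\zeta>0$ (Zuckerman, 2007), which proves the claim. ■
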